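# Optimal Iterative Schemes for Split Variational Inclusion and Fixed-Point Problems That Are Monotone Only in an Unknown Combination

Claude

*Autonomous unpublished manuscript*

This article concerns common zeros and common fixed points of $m\ge2$ mappings of a Hilbert space when monotonicity or nonexpansiveness holds only for a combination with unknown weights. A solution is assumed to exist within distance $R$ of the initial point. For Lipschitz operators having a strongly monotone convex combination with condition number $K$, the optimal number of evaluations needed to locate the solution within $\varepsilon$ has order $K^m+K\log(R/\varepsilon)$. A quantitative analogue of Bauschke's condition reduces this to a polynomial in $m$ and $K$. For mappings that are nonexpansive in the mean, a viscosity scheme converges strongly without knowledge of the weights. If the weights are at least $1/(2m)$, the optimal number of evaluations for residual $\varepsilon$ has order $(R/\varepsilon)^{m+1}$. These orders refer to infinite-dimensional spaces, fixed $m$, $K\ge16$, and small $\varepsilon/R$. The lower bounds hold for all randomized algorithms. Consequences for split variational inclusions and a numerical example are included.

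## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces. Given mappings $T_1,\dots,T_M$ of $\mathcal H_1$, the fixed-point problem (FPP) asks for a point of $\bigcap_n\operatorname{Fix}(T_n)$. Usually each $T_n$ is assumed to be nonexpansive, that is, 1-Lipschitz. For one such mapping $T$, Moudafi [1] obtained strong convergence from the viscosity iteration

$$x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)Tx_k,\tag{1}$$

where $f$ is a contraction. Bauschke [2] treated finitely many mappings in cyclic order, with constant $f$. He required the fixed points of their cyclic compositions to be exactly their common fixed points.

Split problems for monotone operators go back to Censor et al. [3], Moudafi [4], and Byrne et al. [5]. For multivalued operators $G_1,G_2$ and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split variational inclusion problem ($S_p$VIP) is to find $x$ with

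$$0\in G_1(x),\qquad 0\in G_2(Ax).\tag{2}$$

Kazmi and Rizvi [6] combined (2) with one nonexpansive mapping. Dilshad et al. [7] considered a finite collection under Bauschke's requirement, which they call Condition C.

These results impose monotonicity or nonexpansiveness on every operator separately. The numerical example in [7] suggests that less is needed. There, $G_2(u)=-4u/5+12/5$ is decreasing, and $T_3(u)=(\cos\pi u+u)/2$ has Lipschitz constant $(1+\pi)/2$. The iterates still approach the solution, because the other operators compensate. A common solution is a zero of every combination of the residuals, so the problem itself does not prescribe the weights of this compensation. It is therefore natural to assume only that suitable weights exist, and to ask whether the problem can still be solved and at what cost.

Compensation between operators appears in Rosen's weighted monotonicity for games [8], in contraction on average [9], and in splitting methods for weakly monotone and semimonotone operators [10, 11]. Optimal complexity bounds are available for a single nonexpansive mapping [12] and for monotone finite sums [13]. In these works the combination is part of the data or, as in [8], its terms act in mutually orthogonal coordinates. We know of no earlier matching bounds for an unknown combination of general operators.

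We obtain the following results for $m$ mappings with a solution within distance $R$ of the initial point. The optimal orders are for fixed $m$, infinite-dimensional spaces, and small $\varepsilon/R$.

(i) Suppose that $F_1,\dots,F_m$ are 1-Lipschitz and an unknown convex combination is $1/K$-strongly monotone, where $K\ge16$. Locating the common zero within $\varepsilon$ takes a number of evaluations of order $K^m+K\log(R/\varepsilon)$ (Theorem 16). With known weights, the second term suffices.

(ii) Under a quantitative analogue of Condition C with constant $\tau$, the term $K^m$ can be replaced by $mK\log(4K)\log(2/\tau)$ (Theorem 11).

(iii) Suppose that $\sum_iw_i\|S_ix-S_iy\|^2\le\|x-y\|^2$ for unknown positive weights summing to one. Then a viscosity scheme that does not use the weights converges strongly (Theorem 12).

(iv) If the weights in (iii) are at least $1/(2m)$, reaching residual $\varepsilon$ takes a number of evaluations of order $(R/\varepsilon)^{m+1}$. This remains true when every $S_i$ is $(1+\varepsilon/R)$-Lipschitz (Theorem 17).

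The lower bounds are the main contribution. They show that, in general, no algorithm improves in order on trying a grid of weights and solving a new problem for each one.

Our schemes use extragradient steps [14], switching between candidate parameters as in adaptive control [15], centroid cuts [16], and Polyak's alternation of feasibility and objective steps [17]. The lower bounds use chains in the tradition of [18], hidden by rotational invariance as in [19]. The new ingredient is a construction in which every weight of a fine grid has its own false solution, each as expensive to reach as the true one.

## 2. Prelude and Auxiliary Results

Throughout, $\mathcal H$ is a real Hilbert space, $m\ge2$, and $\Delta$ is the simplex of probability vectors in $\mathbb R^m$. For $v\in\Delta$ and mappings $F_1,\dots,F_m$, write $F_v=\sum_iv_iF_i$. The residual is

$$r(u)=\max_i\|F_iu\|,$$

where $F_i=I-S_i$ when common fixed points of $S_1,\dots,S_m$ are sought.

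For an integer $q\ge1$, put $\Delta_q=\Delta\cap q^{-1}\mathbb Z^m$, and let $\Delta_0$ consist of the barycenter. Then

$$\frac{(q+1)^{m-1}}{(m-1)!}\le|\Delta_q|=\binom{q+m-1}{m-1}\le(q+1)^{m-1}.\tag{3}$$

For $q\ge1$, every $w\in\Delta$ has a *rounding* $v\in\Delta_q$, meaning that $|v_i-w_i|\le1/q$ for all $i$.

**Definition 1.** Let $K\ge1$. The operators $F_1,\dots,F_m:\mathcal H\to\mathcal H$ form a *$K$-monotone family* if they are 1-Lipschitz, have a common zero $p$, and satisfy, for some $w\in\Delta$,

$$\langle F_wx-F_wy,x-y\rangle\ge K^{-1}\|x-y\|^2\qquad(x,y\in\mathcal H).$$

The common zero is then unique, and

$$r(u)\le\|u-p\|\le Kr(u).\tag{4}$$

**Definition 2.** The mappings $S_1,\dots,S_m:\mathcal H\to\mathcal H$ are *nonexpansive in the mean* if, for some $w\in\Delta$ with positive entries,

$$\sum_iw_i\|S_ix-S_iy\|^2\le\|x-y\|^2\qquad(x,y\in\mathcal H).\tag{5}$$

*Remark 3.* Mere monotonicity of some $F_w$ would give no information, since it holds for every pair with $F_2=-F_1$. Both definitions limit such cancellation.

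**Definition 4.** An *evaluation* returns the values of all $m$ mappings at one point. An *algorithm* chooses its evaluation points and its output as measurable functions of the previous answers and a random seed. The *complexity* of a task on a class is the least $N$ for which some algorithm, using at most $N$ evaluations, succeeds with probability at least $1/2$ on every member of the class.

Arithmetic operations are not counted. All our upper bounds are deterministic.

**Lemma 5.** *Assume (5) and $\Omega=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. Then $\Omega$ is closed and convex. If $r(x_k)\to0$, every weak subsequential limit of $\{x_k\}$ lies in $\Omega$.*

*Proof.* By convexity of the squared norm, $S_w$ is nonexpansive. If $S_wx=x$ and $p\in\Omega$, then

$$\|x-p\|^2\ge\sum_iw_i\|S_ix-p\|^2=\|x-p\|^2+\sum_iw_i\|S_ix-x\|^2.$$

Hence $\Omega=\operatorname{Fix}(S_w)$. The fixed-point set of a nonexpansive mapping $S$ of $\mathcal H$ is closed and convex, and it contains the weak limit of every weakly convergent sequence with $x_k-Sx_k\to0$ [20]. ∎

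**Lemma 6** (see [16, 21]). *Let $v$ be the centroid of a $d$-dimensional convex body $W$. Every closed half-space containing $v$ contains at least the fraction $1/e$ of the volume of $W$. Every nonnegative affine function $a$ on $W$ satisfies $a(v)\ge\max_Wa/(d+1)$.*

The next lemma is a strongly monotone form of an estimate in [22]. It uses monotonicity at only one pair of points, where it can be tested.

**Lemma 7.** *Let $F$ be 1-Lipschitz, $0<\nu\le1$, $y=u-\frac12Fu$, and $u^+=u-\frac12Fy$. Then $\|u^+-u\|\le\frac34\|Fu\|$. If $\langle Fu^+-Fu,u^+-u\rangle\ge\nu\|u^+-u\|^2$, then*

$$\|Fu^+\|^2\le(1-\nu/4)\|Fu\|^2.$$

*Proof.* Put $a=Fu$, $b=Fy$, and $c=Fu^+$. The Lipschitz property gives $\|a-b\|\le\|a\|/2$ and $\|c-b\|\le\|a-b\|/2$. Thus $\|a\|/2\le\|b\|\le3\|a\|/2$, which proves the first assertion. The hypothesis reads $2\langle a-c,b\rangle\ge\nu\|b\|^2$. Therefore

$$\|a\|^2-\|c\|^2=2\langle a-c,b\rangle+\|a-b\|^2-\|c-b\|^2\ge\frac\nu4\|a\|^2.\qquad∎$$

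**Lemma 8.** *Assume (5) with all $w_i\ge\omega>0$, and let $p$ be a common fixed point. Let $0<\varepsilon\le R$, and suppose that each $S_i$ is $(1+\eta)$-Lipschitz, where $\varepsilon^2/R^2\le\eta\le\infty$. Put*

$$\Theta=\min\{R/\varepsilon,\ \eta R^2/\varepsilon^2\}.\tag{6}$$

*Let $v\in\Delta_q$ be a rounding of $w$, where $q\ge16\Theta/\omega^2$. If $\|x-p\|\le R$ and $r(x)>\varepsilon$, then*

$$\left\|\tfrac12(x+S_vx)-p\right\|^2\le\|x-p\|^2-\frac\omega8\varepsilon^2.$$

*Proof.* Write $r=r(x)$ and $\Lambda_i=\|S_ix-p\|^2-\|x-p\|^2$, and note that $\Theta\ge1$. If $\Theta=R/\varepsilon$, then $\Lambda_i\le2Rr+r^2\le3\Theta r^2$. Otherwise $\eta\le1$, and $\Lambda_i\le3\eta R^2\le3\Theta r^2$.

Put $\delta=1/(q\omega)\le\omega/(16\Theta)$. Since $v_i\ge(1-\delta)w_i$, we can write $v=(1-\delta)w+\delta w'$ with $w'\in\Delta$. By (5), $\sum_iw_i\Lambda_i\le0$, so $\sum_iv_i\Lambda_i\le3\delta\Theta r^2$. Convexity now gives

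$$\begin{aligned}\left\|\tfrac12(x+S_vx)-p\right\|^2-\|x-p\|^2&\le\frac12\sum_iv_i\Lambda_i-\frac14\sum_iv_i\|x-S_ix\|^2\\&\le\left(\frac3{32}-\frac{15}{64}\right)\omega r^2\le-\frac\omega8\varepsilon^2.\qquad∎\end{aligned}$$

## 3. Iterative Schemes and Their Convergence

The first scheme is for $K$-monotone families. It keeps a trial weight until the computed values show that this weight is unsuitable.

**Iterative Scheme 9.**

*Step 0.* Choose $u_0\in\mathcal H$ and one of the two rules below. Put $\nu=1/(2K)$ and $k=0$.

*Step 1.* With the current weight $v$, compute

$$y=u_k-\tfrac12F_vu_k,\qquad u^+=u_k-\tfrac12F_vy,$$

and consider the tests

$$\langle F_vu^+-F_vu_k,u^+-u_k\rangle\ge\nu\|u^+-u_k\|^2,\tag{7}$$

$$\|F_vu_k\|\ge\nu\,r(u_k).\tag{8}$$

*Step 2.* If the rule accepts, put $u_{k+1}=u^+$. Otherwise put $u_{k+1}=u_k$ and change the weight. Increase $k$ and return to Step 1.

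*Grid rule.* Let $q=\lceil2mK\rceil$. Join points of $\Delta_q$ at $\ell_1$-distance $2/q$. Traversing a spanning tree of this connected graph gives a walk of length at most $2|\Delta_q|$ through all its points. Start at the first point of the walk. Accept when both (7) and (8) hold, and otherwise move to the next point.

*Centroid rule.* Start with $W=\Delta$, and always let $v$ be the centroid of $W$. Accept when (7) holds. Otherwise delete from $W$ all weights for which (7) fails at the same pair $u_k,u^+$.

The centroid rule requires that combinations have no false zeros. This is the role played by Condition C of [7] for compositions.

**Condition C($\tau$).** There is $\tau\in(0,1]$ such that $\|F_vu\|\ge\tau r(u)$ for all $u\in\mathcal H$ and all $v\in\Delta$ with $\min_iv_i\ge1/(4mK)$.

If every member of a $K$-monotone family is monotone, this holds with $\tau=1/(4mK^2)$, because $F_v-F_w/(4mK)$ is monotone. If the ranges of the $F_i$ are mutually orthogonal, it holds with $\tau=1/(4mK)$.

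The second scheme is for mappings that are nonexpansive in the mean. Let $f$ be a contraction of $\mathcal H$ with constant $\kappa<1$, and put

$$g=I-f,\qquad\phi(y,x)=\langle gx+gy,y-x\rangle.$$

**Iterative Scheme 10.**

*Step 0.* Choose $u_0\in\mathcal H$ and positive tolerances $\varepsilon_k\to0$. Put $k=1$.

*Step 1.* Let $q=2^k$ and $\alpha=1/q$. For each $v\in\Delta_q$, start at $x_0=u_0$ and compute, for $0\le j<q^2$,

$$x_{j+1}=\begin{cases}\frac12(x_j+S_vx_j),&r(x_j)>\varepsilon_k,\\\alpha f(x_j)+(1-\alpha)x_j,&r(x_j)\le\varepsilon_k.\end{cases}\tag{9}$$

Let $X_k$ be the set of points, over all these runs, at which the second case is used.

*Step 2.* Choose $u_k$ to minimize $y\mapsto\max_{x\in X_k}\phi(y,x)$ over $X_k$. If $X_k$ is empty, put $u_k=u_{k-1}$. Increase $k$ and return to Step 1.

**Theorem 11.** *Let $F_1,\dots,F_m$ be a $K$-monotone family with common zero $p$. Let $\|u_0-p\|\le R$ and $0<\varepsilon\le R$. There is an absolute constant $C$ such that the following hold for Iterative Scheme 9.*

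*(i) With the grid rule, $u_k\to p$ strongly, and $\|u_k-p\|\le\varepsilon$ whenever*

$$k\ge C\left[(9K)^m+K\log(R/\varepsilon)\right].$$

*(ii) With the centroid rule and Condition C($\tau$), $u_k\to p$ strongly, and $\|u_k-p\|\le\varepsilon$ whenever*

$$k\ge C\left[mK\log(4K)\log(2/\tau)+K\log(R/\varepsilon)\right].$$

*Each iteration uses at most three evaluations.*

*Proof.* Put $\theta=e^{-1/(16K)}$. By Lemma 7, an accepted step multiplies $\|F_vu\|$ by at most $\theta$.

Call $v$ *good* if $\|v-w\|_1\le\nu$. In that case $F_v-F_w$ is $\nu$-Lipschitz, so $F_v$ is $\nu$-strongly monotone. Since $F_vp=0$, a good weight always passes (7) and, by (4), also (8). Let $J$ be the number of changes of weight in the first $k$ iterations.

(i) A rounding of $w$ is good, because $m/q\le\nu$. The walk therefore never runs out. Since $q+m-1\le3mK$, the bound $\binom nd\le(en/d)^d$ gives

$$J\le2|\Delta_q|\le6(9K)^{m-1}.$$

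Consider $\Phi(u,v)=\|F_vu\|+\nu r(u)$. Consecutive weights have $\ell_1$-distance $2/q\le\nu$, so a change of weight at most doubles $\Phi$. For an accepted step, (8) and Lemma 7 give

$$\Phi(u^+,v)\le\|F_vu\|+\nu r(u)+\nu\|u^+-u\|\le3\|F_vu\|.$$

Hence $s\ge1$ consecutive accepted steps multiply $\Phi$ by at most $3\theta^{s-1}\le4\theta^s$. Initially $\Phi\le3R/2$. Using (4) and $8/\theta\le9$, we obtain

$$\|u_k-p\|\le2K^2\cdot4^{J+1}2^J\theta^{k-J}\cdot\frac{3R}2\le12K^2\,9^J\theta^kR.$$

This proves (i).

(ii) Every point of

$$W_*=\left(1-\frac1{4K}\right)w+\frac1{4K}\Delta$$

is good, so $W\supset W_*$ at all times. By Lemma 6, each change multiplies the volume of $W$ by at most $1-1/e$. Thus $(1-1/e)^J\ge(4K)^{-(m-1)}$, and $J\le3(m-1)\log(4K)$.

Each coordinate attains a value at least $1/(4K)$ on $W_*$. By Lemma 6, every centroid has $v_i\ge1/(4mK)$, so Condition C($\tau$) applies. Therefore $s$ consecutive accepted steps multiply $r$ by at most $\theta^s/\tau$. By (4),

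$$\|u_k-p\|\le K\tau^{-(J+1)}\theta^{k-J}R,$$

which proves (ii). ∎

**Theorem 12.** *Let $S_1,\dots,S_m$ be nonexpansive in the mean with weights $w_i\ge\omega>0$, and let $\Omega=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. Let $\bar u=P_\Omega f(\bar u)$, and let $R>0$ satisfy*

$$R\ge\max\left\{\|u_0-\bar u\|,\ \frac{\|f(\bar u)-\bar u\|}{1-\kappa}\right\}.$$

*If $2^k\varepsilon_k\ge16R/\omega^2$ for all large $k$, then Iterative Scheme 10 converges strongly to $\bar u$, and $r(u_k)\le\varepsilon_k$ for all large $k$. The first $k$ stages use $O_m(2^{k(m+1)})$ evaluations. In particular, the choice $\varepsilon_k=k2^{-k}$ works without knowledge of $w$, $\omega$, or $R$.*

*Proof.* The count of evaluations follows from (3). By Lemma 5, $P_\Omega f$ is a well-defined contraction, so $\bar u$ exists and is unique. It satisfies $\langle g\bar u,x-\bar u\rangle\ge0$ on $\Omega$. Lemma 5 then gives

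$$\liminf_k\langle g\bar u,z_k-\bar u\rangle\ge0\quad\text{whenever }\{z_k\}\text{ is bounded and }r(z_k)\to0.\tag{10}$$

We first find points $y_k\in X_k$ converging to $\bar u$. Take $k$ large, and consider the run in which $v$ is a rounding of $w$. Within the ball of radius $R$ about $\bar u$, Lemma 8 with $\eta=\infty$ shows that a step of the first kind in (9) decreases $\|x_j-\bar u\|^2$ by at least

$$\omega\varepsilon_k^2/8\ge32R^2/q^2.$$

A step of the second kind satisfies

$$\|x_{j+1}-\bar u\|\le[1-\alpha(1-\kappa)]\|x_j-\bar u\|+\alpha(1-\kappa)R.$$

Thus the run stays in this ball, on which $\|gx\|\le2R$.

Let $\mathcal P$ be the set of indices of steps of the second kind. For these, $x_{j+1}=x_j-\alpha gx_j$. Summing the changes of $\|x_j-\bar u\|^2$ gives

$$32R^2\left(1-\frac{|\mathcal P|}{q^2}\right)+\frac2q\sum_{j\in\mathcal P}\langle gx_j,x_j-\bar u\rangle\le5R^2.\tag{11}$$

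In particular, $\mathcal P\ne\emptyset$. If all inner products in (11) are positive, then $|\mathcal P|\ge q^2/2$, and the least of them is at most $5R^2/q$. In every case, therefore, some $y_k\in X_k$ in the ball satisfies $\langle gy_k,y_k-\bar u\rangle\le5R^22^{-k}$. Since $g$ is $(1-\kappa)$-strongly monotone,

$$(1-\kappa)\|y_k-\bar u\|^2\le5R^22^{-k}-\langle g\bar u,y_k-\bar u\rangle.$$

By (10), $y_k\to\bar u$.

It remains to justify the selection in Step 2. The function $\phi$ is antisymmetric, and

$$\phi(x,y_k)\ge2\langle gy_k,x-y_k\rangle+(1-\kappa)\|x-y_k\|^2.\tag{12}$$

Let $\gamma_k=\max_{x\in X_k}\phi(y_k,x)\ge0$ be attained at $z_k$. Then $\phi(z_k,y_k)=-\gamma_k\le0$, so (12) shows that $\{z_k\}$ is bounded. Now (10), (12), and $y_k\to\bar u$ give $\gamma_k\to0$.

By Step 2, $\phi(u_k,y_k)\le\gamma_k$. Hence $\{u_k\}$ is bounded by (12). Applying (10) and (12) once more gives $\|u_k-y_k\|\to0$. ∎

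## 4. Optimality of the Iterative Schemes

In this section $\mathcal H$ is infinite-dimensional. The hard families have three components. The first assigns well-separated points to nearby weights. The second attaches a long hidden chain to each of these points. The third keeps the residual large everywhere except near the fixed point of the chain belonging to the true weight.

**Lemma 13.** *Let $\sigma,\rho>0$. There are a separable real Hilbert space $X$, a vector $b\in X$, and skew-adjoint operators $B_1,\dots,B_m$ with the following properties. For all $i$ and $w\in\Delta$, we have $\|B_i\|\le3\rho$ and $\|B_i-B_w\|\le2\rho$. The vectors $a_w=(\sigma I+B_w)^{-1}b$ satisfy $\|a_w\|\le5$, and*

$$\|a_w-a_{w'}\|\ge1\quad\text{whenever }\|w-w'\|_2\ge10\sigma/\rho.$$

*Proof.* Put $h=\sigma/\rho$. Give $\{-1,1\}^m\times[-2,2]$ the product of the uniform probability and Lebesgue measure. Let $X$ be its complex $L^2$ space, regarded as a real Hilbert space. Let $B_j$ be multiplication by $\mathrm i\rho(\xi_j-s)$, and let $b$ be the constant $5\sigma/\sqrt{\pi h}$. The operator bounds are immediate, and

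$$a_w(\xi,s)=\frac5{\sqrt{\pi h}}\left(1+\mathrm i\,\frac{\xi\cdot w-s}h\right)^{-1}.$$

Since $\int_{\mathbb R}(1+t^2)^{-1}dt=\pi$, we have $\|a_w\|\le5$.

Suppose that $\|w-w'\|_2\ge10h$, which forces $h<1$. The random variable $Y=\xi\cdot(w-w')$ satisfies $\mathbb EY^2\ge100h^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge5h)\ge3/16$.

For such $\xi$, the intervals of radius $h$ about $\xi\cdot w$ and $\xi\cdot w'$ are disjoint and lie in $[-2,2]$. On both intervals,

$$|a_w-a_{w'}|^2\ge\frac{25}{\pi h}\left(\frac1{\sqrt2}-\frac1{\sqrt{17}}\right)^2\ge\frac5{\pi h}.$$

Therefore $\|a_w-a_{w'}\|^2\ge\frac3{16}\cdot4h\cdot\frac5{\pi h}>1$. ∎

For the second component, fix $n\ge1$ and $0<\sigma\le1/2$, and put

$$\ell=\sqrt{1-\sigma},\qquad\beta=\sqrt\sigma/4.$$

Let $e_1,\dots,e_n$ be coordinate vectors of $\mathbb R^D$, and let $\Pi$ project onto the orthogonal complement of their span. For an orthogonal matrix $O$, define $z_c$ by

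$$z_c=\beta e_c+\ell\,\Pi Oz_c\qquad(1\le c\le n).\tag{13}$$

The next lemma shows that work on these $n$ equations cannot be shared, even by evaluating $O$ at mixtures of vectors from different equations.

**Lemma 14.** *Always $\|z_c\|\le1/4$. Let $O$ be Haar distributed. Let $\zeta_1,\dots,\zeta_N\in\mathbb R^D$ be chosen successively, with $\zeta_t$ a measurable function of $O\zeta_1,\dots,O\zeta_{t-1}$ and an independent seed. If $P$ projects onto their span, then $\|z_c\|^2=1/16+o(1)$, and*

$$\sum_{c=1}^n\|Pz_c\|^2\le\frac{N\sigma}{16}+o(1),\qquad\|Pz_c\|^2\le\frac{1-\ell^{2N}}{16}+o(1).\tag{14}$$

*Here $o(1)$ tends to zero in probability as $D\to\infty$ with $n,N,\sigma$ fixed.*

*Proof.* The two terms in (13) are orthogonal. Hence

$$\sigma\|z_c\|^2=\beta^2-\ell^2\|(I-\Pi)Oz_c\|^2,\tag{15}$$

which gives $\|z_c\|\le1/4$.

Apply the Gram–Schmidt process, inserting a new direction whenever a vector depends on its predecessors. This gives orthonormal $q_1,\dots,q_N$ with $\zeta_t\in Q_t=\operatorname{span}(q_1,\dots,q_t)$. The vector $q_{t+1}$ is measurable with respect to the history $\mathcal F_t$ generated by the seed and $Oq_1,\dots,Oq_t$. Let $P_t$ project onto $Q_t$, with $P_0=0$.

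For any such adaptive orthonormal sequence, invariance of Haar measure shows that $Oq_s$, given $\mathcal F_{s-1}$, is uniform on the unit sphere of $(OQ_{s-1})^\perp$. Thus

$$\mathbb E\langle y,Oq_s\rangle^2\le\frac1{D-s+1}\tag{16}$$

for every $\mathcal F_{s-1}$-measurable $y$ with $\|y\|\le1$.

Fix $0\le t<N$ and put $H=O(I-P_t)$. We claim that

$$\langle y,H^ky'\rangle=o(1)\qquad(k\ge1)\tag{17}$$

for all $\mathcal F_t$-measurable $y,y'$ of norm at most one. To see this, continue $q_1,\dots,q_t$ by an auxiliary adaptive sequence. Choose $q'_{t+1}$ so that $(I-P_t)y'=aq'_{t+1}$, where $|a|\le1$. For $s>t$, obtain $q'_{s+1}$ by orthonormalizing $Oq'_s$ against all preceding vectors. By (16),

$$Hq'_s=Oq'_s=q'_{s+1}+o(1).$$

Hence $H^ky'=aOq'_{t+k}+o(1)$, and (16) proves (17).

By (13), the vector $z_c-\ell Hz_c$ lies in $\operatorname{span}(e_1,\dots,e_n)+OQ_t$. This subspace is $\mathcal F_t$-measurable and has dimension at most $n+t$. Moreover, $\|z_c-\ell Hz_c\|\le1/2$, and

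$$Hz_c=\sum_{k\ge1}\ell^{k-1}H^k(z_c-\ell Hz_c).$$

Expand $z_c-\ell Hz_c$ in an $\mathcal F_t$-measurable orthonormal basis of the subspace, and apply (17). The tail of the series is uniformly geometric, so

$$\langle y,Hz_c\rangle=o(1)\tag{18}$$

for every $\mathcal F_t$-measurable $y$ with $\|y\|\le1$. Taking $t=0$ and $y=e_1,\dots,e_n$, we obtain $\|z_c\|^2=1/16+o(1)$ from (15).

Now let $z=\sum_c\chi_cz_c$, where $\sum_c\chi_c^2=1$. Then

$$z=\beta\sum_c\chi_ce_c+\ell\,\Pi OP_tz+\ell\,\Pi Hz.$$

The first two terms are orthogonal. By (18) with $y=\Pi q_1,\dots,\Pi q_{t+1}$, the image of the third under $P_{t+1}$ is $o(1)$, uniformly in $\chi$. Consequently,

$$\|P_{t+1}z\|^2\le\beta^2+\ell^2\|P_tz\|^2+o(1)\tag{19}$$

uniformly in $\chi$. Iterating (19) for $z=z_c$ proves the second inequality in (14).

Subtracting $\|P_tz\|^2$ from (19) gives $\langle q_{t+1},z\rangle^2\le\beta^2+o(1)$. Maximizing over $\chi$ yields

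$$\sum_c\langle q_{t+1},z_c\rangle^2\le\beta^2+o(1).$$

Summation over $t$ proves the first inequality in (14). ∎

**Proposition 15.** *Let $0<\sigma\le1/2$ and $0<\eta\le1$. Let $\mathcal W\subset\Delta$ consist of $n$ points with mutual Euclidean distances at least $810\sigma/\eta$. For each $w\in\mathcal W$, $D>n$, and orthogonal $D\times D$ matrix $O$, there are mappings $S_1,\dots,S_m$ of $\mathcal H$, a common fixed point $p$ with $\|p\|\le6$, and a set $V\subset\mathcal H$ such that the following hold.*

*(i) Each $S_i$ is $(1+\eta)$-Lipschitz, $I-S_w$ is $3\sigma/8$-strongly monotone, and*

$$\sum_iw_i\|S_iu-S_iu'\|^2\le\left(1-\tfrac34\sigma+\eta^2\right)\|u-u'\|^2.\tag{20}$$

*(ii) If $u\notin V$, then $\|u-p\|\ge1/8$ and $r(u)\ge\sqrt\sigma/16$.*

*(iii) If an algorithm makes at most $N$ evaluations and, for every $(w,D,O)$, returns a point of $V$ with probability at least $1/2$, then*

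$$N+1\ge\frac{3n}{8\sigma}.\tag{21}$$

*Proof.* Apply Lemma 13 with $\rho=\eta/81$, and index the vectors in (13) by $\mathcal W$. Define $\Gamma:X\to\mathbb R^D$ and $\psi:\mathbb R^D\to[0,1]$ by

$$\Gamma(x)=\beta\sum_{v\in\mathcal W}(1-2\|x-a_v\|)_+\,e_v,\qquad\psi(z)=(1-8\|z-z_w\|)_+.$$

The open balls of radius $1/2$ about the $a_v$ are disjoint. Hence $\Gamma(a_v)=\beta e_v$, and $\Gamma$ is $2\beta$-Lipschitz, as is seen by subdividing a segment at the boundaries of these balls.

On $X\oplus\mathbb R^D\oplus\mathbb R$, put $S_i=C_i+E_i$, where

$$\begin{aligned}C_i(x,z,y)&=\left((1-\sigma)x+b,\ \ \ell\,\Pi Oz+\Gamma(x),\ \ (-1)^i\frac{\sqrt\sigma}{16}(1-\psi(z))\right),\\E_i(x,z,y)&=\big(-B_ix+\psi(z)(B_i-B_w)a_w,\ \ 0,\ \ 0\big).\end{aligned}\tag{22}$$

Embed this space isometrically in $\mathcal H$, independently of $w$ and $O$. Extend the mappings by first projecting onto it. Since $(\sigma I+B_w)a_w=b$, the point $p=(a_w,z_w,0)$ is fixed by every $S_i$. Also, $\|p\|\le6$.

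(i) Write $d$ for differences between the values at $u$ and $u'$. The ranges of $\Pi$ and $\Gamma$ are orthogonal, so

$$\|dC_i\|^2\le(1-\sigma)^2\|dx\|^2+(1-\sigma)\|dz\|^2+\frac\sigma4\|dx\|^2+\frac\sigma4\|dz\|^2\le\left(1-\tfrac34\sigma\right)\|du\|^2.$$

Lemma 13 gives

$$\|dE_i\|\le3\rho\|dx\|+80\rho\|dz\|\le\eta\|du\|.$$

Thus $S_i$ is $(1+\eta)$-Lipschitz.

In the weighted sum of the $E_i$, the terms containing $\psi$ cancel:

$$\sum_iw_i\,dE_i=(-B_wdx,0,0).$$

This vector is orthogonal to $du$, because $B_w$ is skew-adjoint. It follows that $I-S_w$ is strongly monotone with modulus at least $1-\sqrt{1-3\sigma/4}\ge3\sigma/8$. Moreover, $\langle dC_i,dE_i\rangle=(1-\sigma)\langle du,dE_i\rangle$. The mixed terms therefore vanish in $\sum_iw_i\|dS_i\|^2$, which proves (20).

(ii) Let $V$ consist of the points whose $z$-component satisfies $\|z-z_w\|<1/8$. Outside $V$, we have $\|u-p\|\ge1/8$ and $\psi=0$. The third components of $S_1u$ and $S_2u$ then differ by $\sqrt\sigma/8$, so $r(u)\ge\sqrt\sigma/16$.

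(iii) Choose $O$ by Haar measure and, independently, $w$ uniformly in $\mathcal W$. Consider a reference run of the algorithm on (22) with $\psi$ replaced by zero, stopped after $N$ evaluations. This run does not depend on $w$. Each answer is determined by the evaluation point and the product of $O$ with its $z$-component. Hence Lemma 14 applies to the $z$-components of the evaluation points and the output, with $N+1$ in place of $N$.

Say that $v\in\mathcal W$ is *reached* if one of these components is at distance less than $1/8$ from $z_v$. In that case

$$\|Pz_v\|^2\ge\|z_v\|^2-\frac1{64}=\frac3{64}-o(1).$$

By (14), at most $\frac43\sigma(N+1)+o(1)$ weights are reached. Their number is bounded by $n$, so the same estimate holds in expectation.

If $w$ is not reached, induction on the evaluations shows that the actual run with the same seed coincides with the reference run. Its output is then outside $V$. Thus

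$$\frac12\le\frac{4\sigma(N+1)}{3n}+o(1).$$

Letting $D\to\infty$ proves (21). ∎

We can now determine the complexity of both problems. By translation and dilation, it depends on $u_0$, $R$, and $\varepsilon$ only through $\varepsilon/R$, so we take $u_0=0$. Below, $c,C$ are positive absolute constants, while $c_m,C_m$ are positive constants depending only on $m$.

**Theorem 16.** *Let $\mathcal H$ be infinite-dimensional, $K\ge16$, and $0<\varepsilon\le R/50$. Let $\mathsf N_1$ be the complexity of finding $u$ with $\|u-p\|\le\varepsilon$ for $K$-monotone families of $m\ge2$ operators with $\|u_0-p\|\le R$. Then*

$$c_m\left[K^m+K\log\frac R\varepsilon\right]\le\mathsf N_1\le C\left[(9K)^m+K\log\frac R\varepsilon\right].\tag{23}$$

*If $K\ge6480$ and $m\ge K^8$, then also*

$$m^{cK^2}\le\mathsf N_1\le m^{CK^2\log K}\log\frac R\varepsilon.\tag{24}$$

*Proof.* The upper bound in (23) is Theorem 11(i).

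For the lower bound, take $R=6$, so that $\varepsilon<1/8$. Apply Proposition 15 with $\sigma=8/K$ and $\eta=1$. The operators $F_i=(I-S_i)/3$ form a $K$-monotone family, and every acceptable output lies in $V$. Hence

$$\mathsf N_1+1\ge\frac{3K}{64}|\mathcal W|\tag{25}$$

whenever the points of $\mathcal W\subset\Delta$ are at least $6480/K$ apart. Take $\mathcal W=\Delta_q$ with $q=\lfloor K/6480\rfloor$. By (3), $\mathsf N_1+1\ge c_mK^m$.

For the logarithmic term, take $R=1/4$, $n=1$, and the same $\sigma$. Let $Sz=\beta e_1+\ell\Pi Oz$, extended to $\mathcal H$ by projection, and let every $F_i$ equal $(I-S)/2$. This is a $K$-monotone family with zero $z_1$. By Lemma 14, the squared error after $N$ evaluations is at least $\ell^{2(N+1)}/16-o(1)$. Success therefore requires $\ell^{N+1}\le\varepsilon/R$. Since $\ell\ge e^{-\sigma}$,

$$\mathsf N_1+1\ge\frac K8\log\frac R\varepsilon>2.$$

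Together, these estimates prove (23).

For the lower bound in (24), put $s=\lfloor(K/6480)^2\rfloor$. An $s$-element subset of $\{1,\dots,m\}$ meets at most $2^sm^{s/2}$ such subsets in more than $s/2$ elements. A greedy choice therefore gives at least

$$\frac{(m/s)^s}{2^sm^{s/2}}\ge m^{s/4}$$

subsets with pairwise intersections of size at most $s/2$. The uniform probability vectors on them are at least $s^{-1/2}\ge6480/K$ apart. Now apply (25).

For the upper bound in (24), observe that at every $x$ some index satisfies $\langle F_ix,x-p\rangle\ge\|x-p\|^2/K$. For that index,

$$\|x-K^{-1}F_ix-p\|^2\le(1-K^{-2})\|x-p\|^2.$$

Try all sequences of $\lceil2K^2\log(2K)\rceil$ such steps, and keep the endpoint of least residual. By (4), this at least halves the residual. Repeating the procedure $\lceil\log_2(KR/\varepsilon)\rceil$ times gives error at most $\varepsilon$. ∎

**Theorem 17.** *Let $\mathcal H$ be infinite-dimensional, $0<\varepsilon\le R/200$, and $\varepsilon^2/R^2\le\eta\le\infty$. Consider families of $m\ge2$ mappings that are $(1+\eta)$-Lipschitz, are nonexpansive in the mean with unknown weights $w_i\ge1/(2m)$, and have a common fixed point within distance $R$ of $u_0$. The complexity $\mathsf N_2$ of finding $u$ with $r(u)\le\varepsilon$ satisfies*

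$$c_m\frac{R^2}{\varepsilon^2}\,\Theta^{m-1}\le\mathsf N_2\le C_m\frac{R^2}{\varepsilon^2}\,\Theta^{m-1},\qquad\Theta=\min\left\{\frac R\varepsilon,\frac{\eta R^2}{\varepsilon^2}\right\}.\tag{26}$$

*In particular, $\mathsf N_2$ has order $(R/\varepsilon)^{m+1}$ whenever $\eta\ge\varepsilon/R$.*

*Proof.* Put $q=\lceil64m^2\Theta\rceil$. For each $v\in\Delta_q$, make $\lfloor16mR^2/\varepsilon^2\rfloor+1$ steps $x\mapsto(x+S_vx)/2$ from $u_0$. By Lemma 8, the run for a rounding of $w$ evaluates a point with residual at most $\varepsilon$. With (3), this proves the upper bound.

For the lower bound, take $R=6$ and put

$$t=\varepsilon/R,\qquad\sigma=(100t)^2\le\tfrac14,\qquad\eta'=\min\{\eta,t\}=\Theta t^2.$$

Apply Proposition 15 with $\eta'$ in place of $\eta$ and with

$$\mathcal W=\frac1{2m}(1,\dots,1)+\frac12\Delta_q,\qquad q=\left\lfloor\frac{\eta'}{1620\sigma}\right\rfloor.$$

These weights have the required separation, and all their entries are at least $1/(2m)$. Since $\eta'^2\le3\sigma/4$, inequality (20) implies (5). Since $\varepsilon=6t<\sqrt\sigma/16$, every acceptable output lies in $V$.

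By (3) and (21), $\mathsf N_2+1\ge c_mt^{-2}\Theta^{m-1}$. Also, (21) gives $\mathsf N_2\ge1$, so the added $1$ can be absorbed into $c_m$. ∎

*Remark 18.* With $\varepsilon_k=16R\omega^{-2}2^{-k}$, Iterative Scheme 10 has residual $O(N^{-1/(m+1)})$ after $N$ evaluations. By Theorem 17, this exponent cannot be improved uniformly over the class. We do not claim that the dependence of $c_m,C_m$ on $m$ is sharp, and a factor of order $\log K$ separates the exponents in (24).

## 5. Consequences

Return to FPP and $S_p$VIP, allowing $M=0$. Fix $\lambda>0$, and assume that the resolvents $J_i=(I+\lambda G_i)^{-1}$ are single-valued and everywhere defined. Neither $G_i$ is assumed monotone. For $\mu>0$ with $\mu\|A\|^2<1$, put

$$U=I+\mu A^*(J_2-I)A.$$

Let $\Omega$ be the set of common solutions of FPP and (2). Assume that $\Omega\ne\emptyset$.

**Corollary 19.** *Suppose that $I-J_1$, $I-U$, and $I-T_1,\dots,I-T_M$ are $L$-Lipschitz, and that some convex combination of them is $L/K$-strongly monotone. Then $\Omega$ is a singleton $\{p\}$. If $\|u_0-p\|\le R$ and $\varepsilon\le R$, Iterative Scheme 9 with the grid rule locates $p$ within $\varepsilon$ using*

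$$O_M\left(K^{M+2}+K\log(R/\varepsilon)\right)$$

*evaluations. For $K\ge16$ and $\varepsilon\le R/50$, this order is optimal in infinite dimensions among algorithms evaluating $J_1,J_2,T_1,\dots,T_M$, even when $A=I$.*

*Proof.* After division by $L$, the $M+2$ operators form a $K$-monotone family. Apply Theorem 11.

Conversely, given such a family $F_1,\dots,F_{M+2}$, take

$$A=I,\qquad J_1=I-LF_1,\qquad J_2=I-\mu^{-1}LF_2,\qquad T_n=I-LF_{n+2}.$$

Every mapping $J$ is the resolvent of the multivalued operator $(J^{-1}-I)/\lambda$. Hence Theorem 16 gives the lower bound. ∎

**Corollary 20.** *Suppose that there are positive numbers $t_1,\dots,t_{M+2}$ such that, for all $x,y\in\mathcal H_1$,*

$$\begin{aligned}&t_1\left(\|J_1x-J_1y\|^2-\|x-y\|^2\right)+t_2\left(\|J_2Ax-J_2Ay\|^2-\|Ax-Ay\|^2\right)\\&\qquad+\sum_{n=1}^Mt_{n+2}\left(\|T_nx-T_ny\|^2-\|x-y\|^2\right)\le0.\end{aligned}\tag{27}$$

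*Then Iterative Scheme 10, applied to $J_1,U,T_1,\dots,T_M$ with $\varepsilon_k=k2^{-k}$, converges strongly to the unique point $\bar u=P_\Omega f(\bar u)$.*

*Proof.* Put $e=(J_2-I)Ax-(J_2-I)Ay$. Expanding the square gives

$$\|Ux-Uy\|^2-\|x-y\|^2\le\mu\left(\|J_2Ax-J_2Ay\|^2-\|Ax-Ay\|^2\right)-\mu(1-\mu\|A\|^2)\|e\|^2.$$

Thus (5) holds with weights proportional to $(t_1,t_2/\mu,t_3,\dots,t_{M+2})$.

If $x$ is a common fixed point and $y\in\Omega$, the same inequality and (27) force $e=0$. Hence $J_2Ax=Ax$. The common fixed-point set is therefore exactly $\Omega$, and Theorem 12 applies. ∎

*Remark 21.* If $G_1,G_2$ are maximal monotone and the $T_n$ are nonexpansive, every bracket in (27) is nonpositive. Corollary 20 thus covers the problems of [6, 7] without Condition C. For $A=I$, $M=0$, and an unknown ratio $t_1/t_2\in[1/3,3]$, Theorem 17 applied to $J_1,J_2$ gives the optimal order $(R/\varepsilon)^3$.

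## 6. Numerical Example

We use the data of [7]. Let $\mathcal H_1=\mathcal H_2=\mathbb R$, $Au=-3u$, $\lambda=1/4$, and

$$G_1(u)=2(u+1),\qquad G_2(u)=-\frac45u+\frac{12}5,$$

$$T_1(u)=\sin(u+1)-1,\qquad T_2(u)=\frac{-u-3}2,\qquad T_3(u)=\frac{\cos\pi u+u}2.$$

The common solution is $-1$, and the resolvents have slopes $2/3$ and $5/4$.

For $x\ne y$, divide the left side of (27) by $|x-y|^2$. With all $t_i=1$, the result is at least

$$-\frac59+\frac{81}{16}-1-\frac34-1>0,$$

so equal weights fail. With $t=(1,1,1,11,1)$, it is at most

$$-\frac59+\frac{81}{16}-\frac{33}4+\frac{(1+\pi)^2}4-1<0.$$

Corollary 20 therefore applies, although $G_2$ is not monotone and $T_3$ is not nonexpansive.

To illustrate Iterative Scheme 9 on the split part, take

$$F_1u=\frac5{36}G_1u=\frac5{18}(u+1),\qquad F_2u=\frac5{36}A^*G_2Au=-(u+1).$$

This is a $4$-monotone family, so $\nu=1/8$ and $q=16$. For $v=(1-t,t)$, the slope of $F_v$ is $(5-23t)/18$.

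Let the walk be $t=1,15/16,\dots,0$. The first fifteen weights fail (7). The weight with $t=1/16$ gives slope $19/96$ and passes both tests from then on. Consequently,

$$u_k=-1+(u_0+1)\left(\frac{33577}{36864}\right)^{k-15}\qquad(k\ge15).$$

Table 1: Iterates of Iterative Scheme 9 with the grid rule, rounded to three decimals.

| $k$ | $u_k$ for $u_0=5$ | $u_k$ for $u_0=-3$ |
|---|---|---|
| 15 | 5.000 | −3.000 |
| 25 | 1.358 | −1.786 |
| 40 | −0.419 | −1.194 |
| 65 | −0.944 | −1.019 |
| 115 | −0.999 | −1.000 |

The finite search for a weight and the linear convergence that follows it correspond to the two terms in (23).
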